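# Tight Convergence Analysis of Stochastic Momentum Methods for Convex Optimization: Last Iterates and the Role of the Free Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic momentum methods are often run with constant parameters, and their last iterate is returned. The convex guarantee of Yang, Lin and Li (2016) for the stochastic unified momentum (SUM) method concerns the averaged iterate and shows no benefit from momentum. Under their assumptions, this paper determines the worst-case error of the last iterate up to absolute constants. The formula holds for every step size, momentum constant and horizon, and for every value of the free parameter between the heavy-ball method and the gradient method. We also sharpen their bound for the averaged iterate to its exact order, and we find the iteration complexity of the best constant tuning. When the initial sublevel set is bounded, the members of the family separate. The best last-iterate rate after $t$ iterations is $\sqrt{\log t/t}$ for the stochastic gradient method, $\sqrt{\log\log t/t}$ for the heavy-ball and Nesterov methods, and $\sqrt{\log\log\log t/t}$ when the free parameter is also tuned. All three rates have matching lower bounds.

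## 1 Introduction

The two classical momentum methods are the heavy-ball method of Polyak (1964) and the accelerated gradient method of Nesterov (1983). Yang, Lin and Li (2016) placed their stochastic versions (SHB and SNAG) and the stochastic gradient method (SG) in one family, called SUM. It has a step size $\alpha$, a momentum constant $\beta$ and a free parameter $s$. Consider a convex function with subgradients bounded by $G$ and noise variance at most $\sigma^2$. Their Theorem 1 takes $\alpha$ proportional to $1/\sqrt{t+1}$ and shows that the average $\hat x_t$ of the iterates satisfies

$$
\mathrm E f(\hat x_t)-f_*\le \frac{\beta\Delta}{(1-\beta)(t+1)}+\frac{(1-\beta)R^2}{2\alpha(t+1)}+\frac{\alpha(1+2s\beta)M^2}{2(1-\beta)}. \tag{1}
$$

Here $M^2=G^2+\sigma^2$, $\Delta$ bounds the initial gap, and $R$ bounds the initial distance to a minimizer.

The last iterate has since been studied in depth for SG. With the best constant step size, its dimension-free error has order $MR\sqrt{\log t/t}$ (Zhang, 2004; Shamir and Zhang, 2013; Harvey et al., 2019; Zamani and Glineur, 2025). Beretta et al. (2026) give matching bounds for every constant step size and dimension. Less is known with momentum. The closest result is that of Li, Liu and Orabona (2022), whose lower bound for SHB with a constant step size has order $(1-\beta)\alpha M^2\log t$. It shows that the logarithm survives for each fixed $\beta$. It does not settle what happens when $\beta$, like $\alpha$ in (1), is chosen for the horizon, and it does not treat $s>0$.

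We answer these questions for the unmodified SUM method.

- Theorem 1 gives the exact order of the last-iterate error as a function of $\alpha,\beta,s,t,M,R,\Delta$, for $0\le s\le 1/(1-\beta)$. Theorem 2 does the same for the quantity in (1), once $t\ge1/(1-\beta)$.
- Theorem 3 shows that the best constant tuning needs $\Theta((MR/\epsilon)^2\log(\Delta/\epsilon))$ iterations for last-iterate error $\epsilon$. SG needs $\Theta((MR/\epsilon)^2\log(MR/\epsilon))$.
- Theorem 4 shows that, on bounded sublevel sets, tuning $\beta$ reduces $\log t$ to $\log\log t$. Tuning $s$ as well reduces it to $\log\log\log t$, and no constant tuning does better.

Time-varying parameters are known to give the last iterate the minimax rate $MR/\sqrt t$. This can be done with step-size schedules (Jain et al., 2021; Liu and Zhou, 2024; Zamani and Glineur, 2025) or with increasing momentum (Li, Liu and Orabona, 2022). Our results concern constant parameters, the setting of (1), and show how close they can come to that rate. Wang and Yurtsever (2026) analyze a family containing SUM on smooth objectives, and their convex bounds for constant parameters concern the average. We do not address the non-convex theorems of Yang, Lin and Li.

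Section 2 recalls the methods. Section 3 states the main results and then proves them, and Section 4 concludes. The lemmas are proved in the appendix.

## 2 Stochastic Momentum Methods

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ that has a minimizer $x_*$, and we write $f_*=f(x_*)$. The oracle satisfies

$$
\mathrm E\,\mathcal G(x;\xi)\in\partial f(x),\qquad \mathrm E\|\mathcal G(x;\xi)\|^2\le M^2\qquad\text{for all }x. \tag{2}
$$

The assumptions behind (1) imply (2), and (2) implies that $f$ is $M$-Lipschitz. Let $g_k=\mathcal G(x_k;\xi_k)$ with independent $\xi_k$. We write $\mathrm E_k$ for expectation given $\xi_0,\dots,\xi_{k-1}$, and set $\bar g_k=\mathrm E_kg_k$ and $\delta_k=g_k-\bar g_k$.

For $\alpha>0$, $\beta\in[0,1)$ and $s\ge0$, the method starts from $y_0^s=x_0$ and performs

$$
\text{SUM:}\qquad y^s_{k+1}=x_k-s\alpha g_k,\qquad x_{k+1}=x_k-\alpha g_k+\beta(y^s_{k+1}-y^s_k).
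$$

The choices $s=0$, $s=1$ and $s=1/(1-\beta)$ give SHB, SNAG and SG. The averaged iterate is $\hat x_t=\frac1{t+1}\sum_{k=0}^tx_k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

### 2.1 Equivalent Forms of the Unified Method

Put

$$
\gamma=1-\beta,\qquad \eta=\alpha/\gamma,\qquad \theta=\gamma s,\qquad r=1+s\beta,\qquad a=r\alpha .
$$

The range $\theta\in[0,1]$ runs from SHB to SG. In this range $\max\{1,s\}\le r\le1/\gamma$.

Let $v_0=0$ and $w_0=x_0$. Then SUM can be written as

$$
v_{k+1}=\beta v_k-\alpha g_k,\qquad w_{k+1}=w_k+v_{k+1},\qquad x_k=w_k+s\beta v_k .
$$

This follows by induction, together with $y_k^s=w_k+(s-1)v_k$. Let $z_k=w_k+\beta v_k/\gamma$, the auxiliary sequence of Ghadimi et al. (2015) and Yang, Lin and Li. We have

$$
z_{k+1}=z_k-\eta g_k,\qquad x_k=z_k-\frac{(1-\theta)\beta}{\gamma}v_k,\qquad x_{k+1}=x_k-ag_k+(1-\theta)\beta v_k. \tag{3}
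$$

Unrolling the recursion gives

$$
x_k=x_0-\sum_{j<k}K_{k-j}\,g_j,\qquad K_n=\eta\bigl(1-(1-\theta)\beta^n\bigr)=\eta(1-\beta^n)+s\alpha\beta^n. \tag{4}
$$

Thus $K_n$ is the total weight of a gradient that is $n$ steps old, and $K_1=a$. Define $S_t=\sum_{n=1}^tK_n$ and $N_t=\sum_{n=1}^tK_n/n$.

For $\theta\ge1$ the sequence $K_n$ is nonincreasing. For $\theta\le1$ it is nonnegative, nondecreasing and concave on $n\ge0$. In the latter case, $1-\gamma n\le\beta^n\le1/(1+\gamma n)$ and concavity give, for $1\le n\le t$,

$$
\frac{\alpha n}{1+\gamma n}\le\eta(1-\beta^n)\le K_n\le\alpha\bigl(s+\min\{n,1/\gamma\}\bigr),\qquad \frac ntK_t\le K_n\le\eta. \tag{5}
$$

In particular $K_n\asymp a+\alpha n/(1+\gamma n)$. Hence, for $\theta\le1$,

$$
S_t\asymp tK_t,\qquad K_t\le N_t\asymp a\log(1+t)+\eta\log(1+\gamma t). \tag{6}
$$

## 3 Tight Convergence Analysis for Convex Optimization

### 3.1 Main results

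#### 3.1.1 General Convex Functions

Fix $M,R>0$ and $0<\Delta\le MR$. Consider all instances, in any dimension, that satisfy (2), $\|x_0-x_*\|\le R$ and $f(x_0)-f_*\le\Delta$. The last condition is automatic when $\Delta=MR$. Let $\mathcal E_t$ and $\hat{\mathcal E}_t$ be the suprema of $\mathrm Ef(x_t)-f_*$ and $\mathrm Ef(\hat x_t)-f_*$ over these instances. Define

$$
H=\min\Bigl\{\Delta,\frac{R^2}{s^2\alpha}\Bigr\},\qquad\text{with }H=\Delta\text{ if }s=0 .
$$

**Theorem 1 (Last iterate of SUM).** *For all $\alpha>0$, $\beta\in[0,1)$, $0\le s\le1/(1-\beta)$ and $t\ge1$,*

$$
\mathcal E_t\asymp\min\Bigl\{\Delta,\ \frac{R^2}{tK_t}+\frac{H}{1+\gamma t}\Bigr\}+M^2\bigl[a\log(1+t)+\eta\log(1+\gamma t)\bigr].
$$

**Remark:** For SHB and SNAG we have $a\le2\gamma\eta$, and $\gamma\log(1+t)\le\log(1+\gamma t)$ by concavity. So for $s\in\{0,1\}$ and $\gamma t\ge1$,

$$
N_t\asymp\eta\log(1+\gamma t),\qquad \mathcal E_t\lesssim\frac{R^2}{\eta t}+\frac{\Delta}{\gamma t}+\eta M^2\log(1+\gamma t). \tag{7}
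$$

The logarithm thus counts memory lengths $1/\gamma$ instead of iterations. In this notation the lower bound of Li, Liu and Orabona has order $\gamma^2\eta M^2\log t$, so ours is larger by a factor of order at least $1/\gamma$. All our lower bounds use exact subgradients in dimension at most $t$. Tightness therefore refers to $M$, and not to $G$ and $\sigma$ separately.

**Theorem 2 (Averaged iterate of SUM).** *For the same parameters and all $t\ge1/(1-\beta)$,*

$$
\hat{\mathcal E}_t\asymp\min\Bigl\{\Delta,\ \frac{R^2}{\eta t}+\frac H{\gamma t}\Bigr\}+\eta M^2 .
$$

**Remark:** Up to absolute constants, this improves (1) in two ways. It removes the factor $1+2s\beta$, which Yang, Lin and Li attributed to their proof. It also replaces $\Delta$ by $H$, so a larger $s$ helps. For example, $s=1/(2\gamma)$ and $\eta=R/(M\sqrt t)$ give the rate $MR/\sqrt t$ uniformly over $\beta\le1-1/t$.

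**Theorem 3 (Best constant tuning).** *There is an absolute constant $c>0$ such that the following holds for $0<\epsilon\le c\Delta$. The least $t$ for which some $\alpha>0$, $\beta\in[0,1)$ and $s\ge0$ give $\mathcal E_t\le\epsilon$ has order*

$$
\frac{M^2R^2}{\epsilon^2}\log\frac\Delta\epsilon .
$$

*SHB and SNAG both attain this order. For SG the least such $t$ has order $(MR/\epsilon)^2\log(MR/\epsilon)$.*

**Remark:** Momentum gains an unbounded factor when $\log(\Delta/\epsilon)$ is small compared with $\log(MR/\epsilon)$. When $\Delta=MR$, it gains at most a constant. The obstacle is that a long memory can carry the iterate far into a nearly flat region (Lemma 5). A bounded sublevel set rules this out.

#### 3.1.2 Functions with a Bounded Sublevel Set

Let $\mathcal E^D_t$ be the supremum of $\mathrm Ef(x_t)-f_*$ over the instances that satisfy (2) and

$$
f(x)\le f(x_0)\ \Longrightarrow\ \|x-x_*\|\le D. \tag{8}
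$$

Every convex function with a nonempty bounded set of minimizers satisfies (8) for some $D$. The iterates are not projected and may leave the sublevel set.

**Theorem 4 (Separation within SUM).**

*(i) If $0\le s\le1/(1-\beta)$ and $\gamma t\ge4$, then*

$$
\mathcal E_t^D\lesssim\frac{D^2}{\eta t}+e^{-\gamma t/48}\min\Bigl\{MD,\frac{D^2}{s^2\alpha}\Bigr\}+M^2\bigl[a\log(1+t)+\eta\log(1+\gamma t)\bigr].
$$

*(ii) Let $t$ exceed an absolute constant. For each method below, the infimum of $\mathcal E_t^D$ over all its constant parameters has order $MD\sqrt{\ell(t)/t}$. This order is attained by $\eta=D/(M\sqrt{t\,\ell(t)})$ and the listed tuning.*

| Method | $\ell(t)$ | Tuning |
|---|---|---|
| SG | $\log t$ | $\beta=0$ |
| SHB or SNAG | $\log\log t$ | $\gamma=24(\log t)/t$ |
| SUM, all $s\ge0$ | $\log\log\log t$ | $\gamma=144(\log\log t)/t$, $\ s=1/(\gamma\log t)$ |

**Remark:** Part (i) explains the table. The term $\eta\log(1+\gamma t)$ favors a small $\gamma t$, while the exponential term needs $\gamma t$ large enough to forget the initial gap. For SHB and SNAG this requires $\gamma t\asymp\log t$. The choice $\theta=1/\log t$ keeps $a\log(1+t)\lesssim\eta$ and brings the coefficient of the exponential within a polylogarithmic factor of the target. Then $\gamma t\asymp\log\log t$ suffices.

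### 3.2 Analysis

The upper bounds rest on one energy function. Let $\tau=s/2$ and

$$
F(y)=\min_{e\in\mathbb R^d}\Bigl\{f(y-\tau e)-f_*+\frac{\|e\|^2}{2\alpha}\Bigr\}.
$$

For $s>0$ this is the Moreau envelope of $f-f_*$ with parameter $\tau^2\alpha$. For $s=0$ it equals $f-f_*$. Let $b_k=w_k+(\tau-1)v_k$, let $e_k$ attain the minimum in $F(b_k)$, and put $u_k=b_k-\tau e_k$. Define

$$
\Psi_k=F(b_k)+\frac{\|v_k\|^2}{2\alpha}=f(u_k)-f_*+\frac{\|e_k\|^2+\|v_k\|^2}{2\alpha},\qquad \psi_k=\mathrm E\Psi_k,
$$

$$
V_k(u)=\frac{\|z_k-u\|^2}{2\eta}-\frac{(1-\theta)\|v_k\|^2}{2\alpha\gamma}+\frac{10}\gamma\Psi_k .
$$

Taking $e=0$ or $e=(x_0-x_*)/\tau$ shows that $\Psi_0\le2H$.

Sums of potential and kinetic energy are classical for momentum methods. Moreau envelopes were used for stochastic subgradient methods by Davis and Drusvyatskiy (2019), and with momentum by Mai and Johansson (2020). The particular choice above makes the estimates uniform in $\beta$ and $s$.

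#### 3.2.1 Proof of Theorem 1

Lemmas 1 to 3 assume $\theta\le1$.

**Lemma 1.** *There are vectors $h_k$, determined by $\xi_0,\dots,\xi_{k-1}$, with $\|h_k\|^2\lesssim\alpha\Psi_k+\alpha^2M^2$, such that for every $u$,*

$$
\begin{aligned}
V_{k+1}(u)\le{}&V_k(u)-\max\{\Psi_k,f(x_k)-f_*\}+f(u)-f_*\\
&-\langle\delta_k,\,x_k-u+10h_k/\gamma\rangle+\eta\,(21M^2+11\|g_k\|^2).
\end{aligned}\tag{9}
$$

*Moreover, $\psi_{k+1}\le\psi_k+3\alpha M^2$, $\ \|x_k-u_k\|^2\le2r^2\alpha\Psi_k$, and*

$$
\frac{\|z_k-u\|^2}{2\eta}+\frac{9\Psi_k}\gamma\le V_k(u)\le\frac{\|u_k-u\|^2}\eta+\frac{12\Psi_k}\gamma. \tag{10}
$$

Say that $u$ is *known at time $j$* if it is a square-integrable function of $\xi_0,\dots,\xi_{j-1}$. For such $u$ and $m\ge j$, summing (9) and using $V_{m+1}\ge0$ gives

$$
\sum_{k=j}^m\mathrm E\max\{\Psi_k,f(x_k)-f_*\}\le\mathrm EV_j(u)+(m-j+1)\bigl(\mathrm Ef(u)-f_*+32\eta M^2\bigr). \tag{11}
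$$

The next two lemmas pass from the smallest energy to the current energy, and from the energy to the function value.

**Lemma 2.** *For every $m\ge0$, $\ \psi_m\lesssim\min_{k\le m}\psi_k+\eta M^2\log(1+\gamma m)$.*

**Lemma 3.** *If $0\le j<t$, $t-j\le2r$, and $u$ is known at time $j$, then*

$$
\mathrm Ef(x_t)-f_*\lesssim\mathrm E\Bigl[f(u)-f_*+\frac{\|x_j-u\|^2}{a(t-j+1)}\Bigr]+\psi_j+aM^2\log(1+t).
$$

*Upper bound.* Suppose first that $t\le2r$. Then $K_t\le3a$ by (5), and $\gamma t\le2$. Lemma 3 with $j=0$ and $u\in\{x_0,x_*\}$ bounds the error by a multiple of $\min\{\Delta,R^2/(at)\}+H+M^2N_t$. Since $H\le\Delta$, this is the claimed bound.

Suppose now that $t>2r$. Apply Lemma 3 with $j=t-\lfloor r\rfloor\ge t/2$ and $u=u_j$. Since $t-j+1\ge r$, Lemma 1 bounds the bracket by $3\Psi_j$. Lemma 2 then gives

$$
\mathrm Ef(x_t)-f_*\lesssim\min_{k\le j}\psi_k+M^2N_t. \tag{12}
$$

The minimum is at most $\psi_0\le2H\le2\Delta$, which suffices if $\gamma t\le1$. If $\gamma t>1$, we also apply (11) on $0,\dots,j$ with $u=x_*$ and obtain

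$$
\min_{k\le j}\psi_k\lesssim \frac{R^2}{\eta t}+\frac H{\gamma t}+\eta M^2.
$$

Here $K_t\le\eta\lesssim N_t$, so the upper bound follows.

*Lower bound.* We use three kinds of instances.

**Lemma 4.** *Let $s\ge0$ be arbitrary.*

*(a) On a function $\lambda|x-R|$ with $x_0=0$ and $0<\lambda\le\Delta/R$, the errors at $x_t$ and $\hat x_t$ are both at least $\min\{\Delta/2,R^2/(4S_t)\}$.*

*(b) There is an instance in $\mathbb R^t$ that satisfies (2), has $x_0$ as its unique minimizer, and obeys*

$$
f(x_t)-f_*\gtrsim M^2N_t\quad\text{and}\quad f(\hat x_t)-f_*\gtrsim M^2K_t\qquad\text{if }\theta\le1,
$$

$$
f(x_t)-f_*\gtrsim M^2\,\frac{S_t}t\log(1+t)\qquad\text{if }\theta\ge1 .
$$

**Lemma 5.** *Let $\theta\le1$. Then either $H/(1+\gamma t)\lesssim\alpha M^2+\min\{\Delta,R^2/(tK_t)\}$, or both $\mathcal E_t$ and $\hat{\mathcal E}_t$ are $\gtrsim H/(1+\gamma t)$.*

By Lemma 4 and (6), $\mathcal E_t\gtrsim\min\{\Delta,R^2/(tK_t)\}+M^2N_t$. Since $\alpha\le N_t$, either alternative of Lemma 5 gives $\mathcal E_t\gtrsim H/(1+\gamma t)$. Adding these bounds completes the proof. ∎

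#### 3.2.2 Proof of Theorem 2

Apply (11) on $0,\dots,t$ and use Jensen's inequality. The choice $u=x_*$ gives $\hat{\mathcal E}_t\lesssim R^2/(\eta t)+H/(\gamma t)+\eta M^2$. The choice $u=x_0$ gives $\hat{\mathcal E}_t\lesssim\Delta+\eta M^2$, because $H/(\gamma t)\le\Delta$.

For the lower bound, (5) and $\gamma t\ge1$ give $K_t\asymp\eta$. Lemma 4 then yields $\hat{\mathcal E}_t\gtrsim\min\{\Delta,R^2/(\eta t)\}+\eta M^2$. Either alternative of Lemma 5 adds the term $H/(\gamma t)$. ∎

#### 3.2.3 Proof of Theorem 3

Write $\kappa=\Delta/\epsilon$ and $X=MR/\epsilon\ge\kappa$.

*Upper bounds.* Let $B\ge2$ be a constant and $L=\log(1+B\kappa)$. Take $s\in\{0,1\}$, $t=\lceil B^2X^2L\rceil$, $\gamma=B\kappa/t\le1$ and $\eta=\epsilon/(BM^2L)$. Each of the three terms in the error bound (7) is at most $\epsilon/B$, so a large absolute $B$ gives $\mathcal E_t\le\epsilon$. For SG, (7) with $\beta=0$ and the best $\eta$ gives $\mathcal E_t\lesssim MR\sqrt{\log(1+t)/t}$, so $t\asymp X^2\log X$ suffices.

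*Lower bound for $\theta\ge1$.* Lemma 4 and the inequality of arithmetic and geometric means give

$$
\mathcal E_t\gtrsim\min\Bigl\{\Delta,\ MR\sqrt{\log(1+t)/t}\Bigr\}. \tag{13}
$$

For small $c$, the condition $\mathcal E_t\le\epsilon$ forces $t\gtrsim X^2\log(1+t)$, and hence $t\gtrsim X^2\log X$. This case includes SG.

*Lower bound for $\theta<1$.* For small $c$, Theorem 1 and $\mathcal E_t\le\epsilon$ imply

$$
\epsilon\gtrsim\frac{R^2}{tK_t},\qquad\epsilon\gtrsim\frac H{1+\gamma t},\qquad\epsilon\gtrsim M^2N_t .
$$

If $1+\gamma t\ge\sqrt\kappa$, the first and third inequalities give $t\gtrsim X^2N_t/\eta\gtrsim X^2\log\kappa$.

Otherwise $H\lesssim\epsilon\sqrt\kappa$. For small $c$ this means $H<\Delta$, so $H=R^2/(s^2\alpha)$. We claim that $\epsilon\gtrsim R^2/(at)$. Let $T=\min\{t,1/\gamma\}$.

- If $s>T$, then $K_t\le2s\alpha\le2a$, and the first inequality proves the claim.
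- If $s\le T$, then $K_t\le2\alpha T$ and $1+\gamma t\le2t/T$. The product of the first two inequalities gives $\epsilon^2\gtrsim R^4/(s\alpha t)^2\ge R^4/(at)^2$.

Multiplying the claim by $\epsilon\gtrsim aM^2\log(1+t)$ gives $t\gtrsim X^2\log(1+t)$. Hence $t\gtrsim X^2\log X\ge X^2\log\kappa$. ∎

#### 3.2.4 Proof of Theorem 4

The first lemma below shows that the initial energy is forgotten exponentially fast. The second shows that it cannot be forgotten much faster.

**Lemma 6.** *Assume (8), $\theta\le1$ and $\gamma t\ge1$. For $k\le t$,*

$$
\mathrm EV_k(x_*)\lesssim e^{-\gamma k/24}\,\Psi_0/\gamma+D^2/\eta+\eta M^2t .
$$

**Lemma 7.** *Let $m$ be a positive integer and $\omega=\pi m/t$. If $2\gamma\le\omega\le1$, $\ 2s\omega^2t\le1$ and $8\omega^2D\le\alpha M$, then $\mathcal E_t^D\ge\omega^2D^2e^{-2\gamma t}/(24\alpha)$.*

*Part (i).* Since $r\le1/\gamma\le t/4$, inequality (12) holds with $j\ge3t/4$. Apply (11) with $u=x_*$ on the indices $\lceil t/2\rceil,\dots,j$, of which there are at least $t/4$. Lemma 6 gives

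$$
\min_{k\le j}\psi_k\lesssim e^{-\gamma t/48}\Psi_0+\frac{D^2}{\eta t}+\eta M^2 .
$$

It remains to use $\Psi_0\le2\min\{MD,D^2/(s^2\alpha)\}$.

*Upper bounds in (ii).* For SG, use (7) with $\beta=0$, $R=D$ and $\Delta=MD$. For SHB and SNAG, the listed tuning gives $e^{-\gamma t/48}=t^{-1/2}$ and $N_t\lesssim\eta\log\log t$. For SUM it gives $e^{-\gamma t/48}=(\log t)^{-3}$, and therefore

$$
e^{-\gamma t/48}\frac{D^2}{s^2\alpha}=\frac{\gamma t}{\log t}\cdot\frac{D^2}{\eta t}\lesssim\frac{D^2}{\eta t}.
$$

Also $a\le(\gamma+\theta)\eta\lesssim\eta/\log t$, so $N_t\lesssim\eta\log\log\log t$. Substituting $\eta$ proves all three bounds.

*Lower bounds in (ii).* Rescale so that $M=D=1$. The instances of Lemma 4 with $R=\Delta=1$ satisfy (8). So (13) holds for $\mathcal E_t^D$, which settles SG and all parameters with $\theta\ge1$.

Now let $\theta<1$. Set $\Lambda=t$ for the row of SHB and SNAG, and $\Lambda=\log t$ for the row of SUM. In both cases $\ell(t)=\log\log\Lambda$. Let $A=\sqrt{c_0\ell(t)}$, and suppose that some parameters give $\mathcal E_t^D\le A/\sqrt t$. We derive a contradiction for a small absolute $c_0$ and all large $t$. Every estimate below is uniform in the parameters.

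Lemma 4 gives $S_t\ge\sqrt t/(4A)$ and $N_t\lesssim A/\sqrt t$. By (5) and (6),

$$
\eta\ge K_t\ge\frac1{4A\sqrt t},\qquad\log(1+\gamma t)\lesssim A^2,\qquad s\alpha\lesssim\frac A{\sqrt t\log t},\qquad\frac{\alpha t}{1+\gamma t}\lesssim\frac A{\sqrt t}. \tag{14}
$$

Fix $c_0$ so that the second bound implies $1+\gamma t\le\sqrt{\log\Lambda}$. We have $K_t\le s\alpha+\alpha t$ and $A^2=o(\log t)$. So the first and third bounds give $\alpha t\ge1/(8A\sqrt t)$, and then $s/t\lesssim A^2/\log t$. Consequently $s/t\lesssim A^2/\Lambda$ in both rows, since $s\le1$ when $\Lambda=t$.

Take $m=\lceil\Lambda^{1/8}\rceil$. For large $t$ we have $2\gamma t\le\pi m\le t$, and

$$
s\omega^2t\lesssim A^2\Lambda^{-3/4}\to0,\qquad\omega^2/\alpha\lesssim A\Lambda^{1/4}/\sqrt t\to0 .
$$

Thus Lemma 7 applies. With the last bound in (14), it gives

$$
\mathcal E_t^D\gtrsim\frac{m^2e^{-2\gamma t}}{\alpha t^2}\gtrsim\frac{\Lambda^{1/4}e^{-2\sqrt{\log\Lambda}}}{A^2\sqrt{\log\Lambda}}\cdot\frac A{\sqrt t}.
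$$

The first factor on the right tends to infinity, which is a contradiction. ∎

## 4 Conclusion

We have determined the worst-case order of the last and averaged iterates of constant-parameter SUM on convex Lipschitz problems. Momentum shortens the logarithm in the last-iterate error, at the cost of a longer memory of the initial gap. The free parameter reduces that cost. On bounded sublevel sets, a member of the family strictly between SNAG and SG has a better worst-case order than SHB, SNAG and SG. The absolute constants are not optimized, and we make no empirical claim. Sharp constants and the rates in fixed dimension remain open.

## Appendix

We use the following standard facts about the Moreau envelope $f_\mu(y)=\min_u\{f(u)+\|y-u\|^2/(2\mu)\}$ of a convex $M$-Lipschitz function. It is convex, and its gradient is $1/\mu$-Lipschitz. With $q=\nabla f_\mu(y)$, the minimizer is $y-\mu q$ and $q\in\partial f(y-\mu q)$, so $\|q\|\le M$. Finally, $f\le f_\mu+\mu M^2/2$.

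### Proof of Lemma 1

*Energy.* Let $p_k=w_k+\tau\beta v_k$. Then

$$
p_k-b_k=(1-\tau\gamma)v_k,\qquad b_{k+1}=p_k-\tau\alpha g_k .
$$

Set $q=\nabla F(p_k)$ if $s>0$ and $q=\bar g_k$ if $s=0$. Define $h_k=\tau\alpha q+\beta v_k$. We have

$$
F(p_k)\le F(b_k)+(1-\tau\gamma)\langle q,v_k\rangle,\qquad F(b_{k+1})\le F(p_k)-\tau\alpha\langle q,g_k\rangle+\frac\alpha2\|g_k\|^2,\qquad\langle\bar g_k-q,h_k\rangle\ge0 .
$$

For $s>0$, the first two follow from convexity and smoothness of $F$. The third follows from monotonicity of $\partial f$, because $x_k-(p_k-\tau^2\alpha q)=\tau h_k$. For $s=0$, the first is the subgradient inequality at $p_k=x_k$, and the other two are trivial.

Expanding $\|v_{k+1}\|^2$ and using these three inequalities gives

$$
\begin{aligned}
\Psi_{k+1}-\Psi_k&\le(1-\tau\gamma)\langle q,v_k\rangle-\langle g_k,h_k\rangle-\frac{1-\beta^2}{2\alpha}\|v_k\|^2+\alpha\|g_k\|^2\\
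&\le\gamma(1-\tau)\langle q,v_k\rangle-\tau\alpha\|q\|^2-\frac\gamma{2\alpha}\|v_k\|^2-\langle\delta_k,h_k\rangle+\alpha\|g_k\|^2 .
\end{aligned}
$$

By Young's inequality and $\tau\gamma\le1/2$,

$$
\gamma\langle q,v_k\rangle\le2\alpha M^2+\frac{\gamma\|v_k\|^2}{8\alpha},\qquad-\gamma\tau\langle q,v_k\rangle\le\tau\alpha\|q\|^2+\frac{\gamma\|v_k\|^2}{8\alpha}.
$$

Therefore

$$
\Psi_{k+1}\le\Psi_k-\frac{\gamma\|v_k\|^2}{4\alpha}-\langle\delta_k,h_k\rangle+\alpha(2M^2+\|g_k\|^2). \tag{15}
$$

Taking expectations gives $\psi_{k+1}\le\psi_k+3\alpha M^2$.

*Distance.* Let $Q_k=V_k(u)-10\Psi_k/\gamma$. Using (3) and expanding $\|z_{k+1}-u\|^2$ and $\|v_{k+1}\|^2$, we obtain the identity

$$
\langle g_k,x_k-u\rangle=Q_k-Q_{k+1}+\frac{(1-\theta)(1+\beta)}{2\alpha}\|v_k\|^2+\frac{\theta\eta}2\|g_k\|^2 .
$$

Use $\langle\bar g_k,x_k-u\rangle\ge f(x_k)-f(u)$ and add $10/\gamma$ times (15). This gives

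$$
V_{k+1}(u)\le V_k(u)-f(x_k)+f(u)-\frac{3\|v_k\|^2}{2\alpha}-\langle\delta_k,x_k-u+10h_k/\gamma\rangle+\eta(20M^2+11\|g_k\|^2).
$$

The choice $e=(1-2\beta)v_k$ in $F(b_k)$ satisfies $b_k-\tau e=x_k-v_k$. Hence

$$
\Psi_k\le f(x_k)-f_*+M\|v_k\|+\frac{\|v_k\|^2}\alpha\le f(x_k)-f_*+\frac{3\|v_k\|^2}{2\alpha}+\frac{\alpha M^2}2 .
$$

The last two displays prove (9).

*Remaining bounds.* Both $\|v_k\|$ and $\|e_k\|$ are at most $\sqrt{2\alpha\Psi_k}$, and

$$
x_k-u_k=(r-\tau)v_k+\tau e_k,\qquad z_k-u_k=(1/\gamma-\tau)v_k+\tau e_k .
$$

All coefficients are nonnegative. So $\|x_k-u_k\|^2\le2r^2\alpha\Psi_k$ and $\|z_k-u_k\|^2\le2\eta\Psi_k/\gamma$. The latter gives the upper bound in (10), and $\|v_k\|^2\le2\alpha\Psi_k$ gives the lower bound.

If $\tau\le1$, then $\|\tau\alpha q\|\le\alpha M$. If $\tau>1$, then $\tau\alpha\nabla F(b_k)=e_k$, and smoothness gives $\|\tau\alpha q\|\le\|e_k\|+\|v_k\|/\tau$. In both cases $\|h_k\|^2\lesssim\alpha\Psi_k+\alpha^2M^2$. ∎

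### Proof of Lemma 2

Comparison with a past iterate is due to Zhang (2004) and Shamir and Zhang (2013). We apply it to the energy and stop at windows of length about $1/\gamma$. By (10) and (11) with $u=u_j$,

$$
\sum_{k=j}^m(\psi_k-\psi_j)\le\frac{12\psi_j}\gamma+32\eta M^2(m-j+1). \tag{16}
$$

Let $n=\lceil24/\gamma\rceil$, and let $I\ge0$ be the least integer with $2^In>m$. Then $I\le\log_2(1+\gamma m)$. Define

$$
\lambda_i=\min\{\psi_k:\ k\ge0,\ m-2^in<k\le m\},
$$

so that $\lambda_I=\min_{k\le m}\psi_k$.

Fix $i<I$ and let $j$ attain $\lambda_{i+1}$. If $j>m-2^in$, then $\lambda_i=\lambda_{i+1}$. Otherwise the sum in (16) has at most $2^{i+1}n$ terms. All are nonnegative, and each of the last $2^in$ is at least $\lambda_i-\lambda_{i+1}$. In both cases

$$
\lambda_i\le(1+2^{-i-1})\lambda_{i+1}+64\eta M^2 .
$$

The product of these factors is less than $3$, so $\lambda_0\le3(\lambda_I+64\eta M^2I)$. Finally, Lemma 1 gives

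$$
\psi_m\le\lambda_0+3\alpha M^2\min\{m,n-1\}\le\lambda_0+3\eta M^2\min\{\gamma m,24\},
$$

and $\min\{\gamma m,24\}\lesssim\log(1+\gamma m)$. ∎

### Proof of Lemma 3

We use envelopes with a shrinking parameter. This is related to the moving comparator of Zamani and Glineur (2025), and time-varying envelopes also appear in Ou et al. (2026).

Let $\mu_k=a(t-k+1)$ and $\Phi_k=f_{\mu_k}(x_k)$. Fix $j\le k<t$, and put $q=\nabla f_{\mu_k}(x_k)$ and $v'=(1-\theta)\beta v_k$. Then $\Phi_k=f(x_k-\mu_kq)+\mu_k\|q\|^2/2$. By (3),

$$
\Phi_{k+1}\le f(x_k-\mu_kq)+\frac{\|\mu_kq+v'-ag_k\|^2}{2\mu_{k+1}}.
$$

Monotonicity of $\partial f$ gives $\langle\bar g_k,q\rangle\ge\|q\|^2$. Also $2\langle q,v'\rangle\le a\|q\|^2+\|v_k\|^2/a$. Therefore

$$
\mathrm E_k\|\mu_kq+v'-ag_k\|^2\le\mu_k\mu_{k+1}\|q\|^2+(t-k+3)\|v_k\|^2+2a^2M^2 .
$$

It follows that

$$
\mathrm E_k\Phi_{k+1}\le\Phi_k+\frac{2\|v_k\|^2}a+\frac{aM^2}{t-k}\le\Phi_k+\frac{4\Psi_k}r+\frac{aM^2}{t-k}.
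$$

There are at most $2r$ such steps, and $\psi_k\le\psi_j+6aM^2$ on them by Lemma 1. Summing and using $f(x_t)\le\Phi_t+aM^2/2$ gives

$$
\mathrm Ef(x_t)\le\mathrm E\Phi_j+8\psi_j+aM^2(50+\log t).
$$

Finally, $\Phi_j\le f(u)+\|x_j-u\|^2/(2\mu_j)$. ∎

### Proof of Lemma 4

(a) Take $\lambda=\min\{\Delta/R,R/(2S_t)\}$. By (4), $x_k=\lambda S_k\le R/2$ for all $k\le t$. Both errors are therefore at least $\lambda R/2$.

(b) We adapt the function of Harvey et al. (2019), which was also used by Li, Liu and Orabona (2022). Set $\rho_n=1/(2n)$ if $\theta\le1$, and $\rho_n=K_n/(2S_n)$ if $\theta\ge1$. In both cases, monotonicity of $K_n$ gives

$$
\rho_n\le\frac1{2n},\qquad\rho_nS_{m-1}\le\frac{K_m}2\qquad(1\le m\le n).
$$

Let $\mathbf 1_0,\dots,\mathbf 1_{t-1}$ be the standard basis of $\mathbb R^t$, and let $\mathbf 1_t=0$. For $0\le i,k\le t$, define

$$
\chi_i=\frac M{\sqrt2}\Bigl(\sum_{j<i}\rho_{t-j}\mathbf 1_j-\mathbf 1_i\Bigr),\qquad x_k=-\sum_{i<k}K_{k-i}\chi_i .
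$$

Then $\|\chi_i\|\le M$. Coordinate $j$ of $x_k$ vanishes for $j\ge k$. For $j<k$ it equals

$$
\frac M{\sqrt2}\bigl(K_{k-j}-\rho_{t-j}S_{k-j-1}\bigr)\ge\frac M{2\sqrt2}K_{k-j}>0 .
$$

Thus the $x_k$ are distinct, and $i=k$ maximizes $\langle\chi_i,x_k\rangle$. The maximum is positive for $k\ge1$.

Let $f(x)=\max\{\lambda\|x\|,\max_i\langle\chi_i,x\rangle\}$. Choose $\lambda\in(0,M]$ so small that $f(x_k)=\langle\chi_k,x_k\rangle$ for all $k$. The unique minimizer is $x_0=0$, and $\chi_k\in\partial f(x_k)$. Let the oracle return $\chi_k$ at $x_k$. By (4), these points are the iterates of SUM. Since $f\ge\langle\chi_t,\cdot\rangle$,

$$
f(x_t)\ge\frac{M^2}4\sum_{n=1}^t\rho_nK_n,\qquad f(\hat x_t)\ge\frac{M^2}{4(t+1)}\sum_{n=1}^t\rho_nS_n .
$$

For $\theta\le1$, the first bound equals $M^2N_t/8$. The second is at least $M^2K_t/32$, because $S_n\ge n^2K_t/(2t)$ by (5).

For $\theta\ge1$, let $\bar K=S_t/t$ and $Z=\sum_{n\le t}K_n^2/S_n$. We must show $Z\gtrsim\bar K\log(1+t)$. If $K_1\ge\bar K\sqrt t$, this follows from $Z\ge K_1$. Otherwise $t\ge2$ and $S_t/S_1>\sqrt t$. For $n\ge2$ we have $S_n\le2S_{n-1}$, so $K_n/S_n\ge\frac12\log(S_n/S_{n-1})$. Also $S_n\ge n\bar K$. The Cauchy–Schwarz inequality gives

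$$
Z\ge\frac{(\sum_{n\le t}K_n/S_n)^2}{\sum_{n\le t}1/S_n}\ge\frac{\bar K(\log t)^2}{16(1+\log t)}\gtrsim\bar K\log(1+t).\qquad∎
$$

### Proof of Lemma 5

Let $T=\min\{t,1/\gamma\}$, $\nu=R/\sqrt{\alpha H}\ge s$ and $n=\lceil\nu\rceil$.

If $\nu<1$, then $H^2\le M^2R^2<\alpha HM^2$, so $H<\alpha M^2$.

If $\nu\ge1$ and $n>T/24$, then $T<48\nu$. By (5),

$$
\frac{tK_t}{1+\gamma t}\le\alpha T(s+T)\lesssim\alpha\nu^2=\frac{R^2}H .
$$

Since $H\le\Delta$, the first alternative holds in both of these cases.

Now suppose that $\nu\ge1$ and $n\le T/24$. Then $s\le n$, $\theta\le1/2$, $\beta^n\ge1/2$ and $S_n\le2\alpha n^2\le8R^2/H$. Put $L=t-n\ge t/2$ and

$$
\lambda=\frac H{8R},\qquad x_*=\lambda S_n,\qquad P=\lambda(1-\theta)\eta\sum_{i=1}^n\beta^i\ge\frac{\lambda\eta n}4,\qquad\lambda'=\frac{P(1-\beta^L)}{2S_L}.
$$

Consider $f(x)=\max\{\lambda(x_*-x),\ \lambda'(x-x_*)\}$ with $x_0=0$. The oracle returns $\lambda'$ at $x_*$.

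We have $x_*\le R$ and $f(0)\le H/8$. By (4), for every $l\ge0$,

$$
P(1-\beta^l)=\lambda\sum_{i=1}^n(K_{l+i}-K_i).
$$

For $l=L$ this is at most $\lambda tK_t/2$, while $S_L\ge tK_t/8$ by (5). Hence $\lambda'\le2\lambda\le M$, and the instance is admissible.

The first $n$ subgradients equal $-\lambda$, and $x_n=x_*$. As long as the later subgradients equal $\lambda'$,

$$
x_{n+l}-x_*=P(1-\beta^l)-\lambda'S_l .
$$

The right side is concave in $l$ and vanishes at $l=0$. At $l=L$ it equals

$$
Y=\frac{P(1-\beta^L)}2\ge\frac{\lambda n}8\cdot\frac{\alpha L}{1+\gamma L}\ge\frac{\lambda n\alpha T}{32}.
$$

So it is at least $lY/L\ge0$ for $0\le l\le L$, and by induction the formula holds up to time $t$. Since $S_L\le2\alpha tT$ and $\lambda^2\alpha n^2\ge H/64$,

$$
f(x_t)=\frac{Y^2}{S_L}\gtrsim\frac{HT}t\ge\frac H{1+\gamma t}.
$$

For the average, the indices $n,\dots,t$ contribute at least $(t+1)Y/4$ to $\sum_k(x_k-x_*)$. The earlier indices subtract at most

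$$
nx_*\le2\lambda\alpha n^3\le64n^2Y/T\le TY/9 .
$$

Thus $\hat x_t-x_*\ge Y/8$, and $f(\hat x_t)\ge f(x_t)/8$. ∎

### Proof of Lemma 6

Write $V_k=V_k(x_*)$, $\Delta_0=f(x_0)-f_*$ and

$$
W=D^2/\eta+12\Delta_0/\gamma+\eta M^2\ge V_0 .
$$

We first control how far $V_k$ can exceed $W$. Let $\varphi$ vanish on $(-\infty,W]$ and have derivative $\min\{1,(y-W)/W\}$ for $y\ge W$. It is nondecreasing and $1$-Lipschitz, and

$$
y\le\min\{y,2W\}+\varphi(y),\qquad\varphi(y+h)\le\varphi(y)+\varphi'(y)h+\frac{2h^2}{\max\{y,4W\}}. \tag{17}
$$

For $y\le4W$, the second inequality holds because $\varphi'$ is $1/W$-Lipschitz. For $y>4W$, the remainder vanishes if $|h|\le y/2$, and otherwise it is at most $|h|\le2h^2/y$.

Let $\zeta_k=x_k-x_*+10h_k/\gamma$. By (3), (10) and the bound on $h_k$,

$$
\|\zeta_k\|^2\lesssim\|z_k-x_*\|^2+\eta\Psi_k/\gamma+\eta^2M^2\lesssim\eta\max\{V_k,W\}.
$$

By (9),

$$
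\varphi(V_{k+1})\le\varphi(V_k-\langle\delta_k,\zeta_k\rangle)+\eta(21M^2+11\|g_k\|^2).
$$

Applying (17) gives $\mathrm E_k\varphi(V_{k+1})\le\varphi(V_k)+C\eta M^2$ for an absolute constant $C$. Hence $\mathrm E\varphi(V_k)\le C\eta M^2t$ for $k\le t$.

Next we claim that

$$
\min\{V_k,2W\}\le24\Psi_k/\gamma+2D^2/\eta+2\eta M^2 .
$$

If $\Psi_k\ge\Delta_0$, this follows from the definition of $W$. Otherwise $f(u_k)\le f(x_0)$, so $\|u_k-x_*\|\le D$ by (8), and the claim follows from (10).

With (17), we obtain $\mathrm EV_k\le24\psi_k/\gamma+B$ for $k\le t$, where $B\lesssim D^2/\eta+\eta M^2t$. Substituting this into the expectation of (9) gives

$$
\mathrm EV_{k+1}\le(1-\gamma/24)\,\mathrm EV_k+\gamma B/24+32\eta M^2 .
$$

Therefore $\mathrm EV_k\le e^{-\gamma k/24}V_0+B+768\eta M^2/\gamma$. To finish, use $1/\gamma\le t$ and $V_0\le D^2/(2\eta)+10\Psi_0/\gamma$. ∎

### Proof of Lemma 7

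The hypotheses give $\gamma\le1/2$, $t\ge4$ and $1/t\le\omega/2$. For $\nu\in[0,2\omega^2]$ we have $s\nu\le1/t$. So $\rho=\sqrt{\beta(1-s\nu)}$ lies in $[1/2,1]$ and satisfies $1-\rho\le\gamma+s\nu\le\omega$. Consider the equation

$$
\nu=(1-\rho)^2+2\rho(1-\cos\omega).
$$

Its right side is continuous in $\nu$ and lies in $[\omega^2/3,2\omega^2]$. Hence it has a solution $\nu$ in that interval. This solution satisfies $1+\beta-r\nu=1+\rho^2-\nu=2\rho\cos\omega$.

On the quadratic $\nu x^2/(2\alpha)$ with $x_0=D$, SUM gives $x_1=(1-r\nu)D$ and

$$
x_{k+1}=2\rho\cos\omega\;x_k-\rho^2x_{k-1}\qquad(k\ge1).
$$

Therefore

$$
x_k=D\rho^k(\cos k\omega+b\sin k\omega),\qquad b=\frac{\gamma-r\nu}{2\rho\sin\omega}.
$$

We have $\gamma\le\omega/2$, $\ r\nu\le\nu+s\nu\le5\omega/2$ and $2\rho\sin\omega\ge5\omega/6$. Thus $|b|\le3$ and $|x_k|\le4D$.

Let $f$ equal the quadratic on $[-4D,4D]$ and continue along its tangents outside this interval. The iterates are unchanged. The function is $M$-Lipschitz because $4D\nu/\alpha\le M$, and it satisfies (8). Since $t\omega=\pi m$,

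$$
f(x_t)=\frac{\nu D^2}{2\alpha}\,\beta^t(1-s\nu)^t\ge\frac{\omega^2D^2}{6\alpha}\cdot e^{-2\gamma t}\cdot\frac14 .\qquad∎
$$
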